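\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\ee}{\mathbf e}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Global exact controllability: Kawahara equation]{Small-time global exact controllability of the Kawahara equation by a force near the right endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

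\begin{abstract}
The Kawahara equation is studied on an interval $(0,L)$, with $u=u_x=0$ at both ends and $u_{xx}=0$ at $x=L$. We prove that a force in $L^2(0,T;H^{-2})$, supported in an arbitrary neighborhood of the right endpoint, steers any state in $L^2(0,L)$ to any state in the weighted space $L^2_{\frac1{L-x}dx}$, in any time $T>0$. No smallness is assumed, and no other target can be reached with such forces. We deduce a large-data regional result for an arbitrary control interval $(l_1,l_2)$: if the force may also have a component in $L^1(0,T;L^2)$, any $L^2$ target is attained on all of $(0,l_2)$. The proof uses the mean flow left behind by the collision of two high-frequency wave packets, and a stability estimate with the weight $x^6$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of problem}
The Kawahara equation \cite{Kawahara} is a model for long waves in media where fifth order dispersion cannot be neglected. This paper deals with its forced version on a bounded interval,
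\begin{equation}\label{S1}
\begin{cases}
u_t+u_x+uu_x+u_{xxx}-u_{xxxxx}=f&\text{in }(0,T)\times(0,L),\\
u(t,0)=u(t,L)=u_x(t,0)=u_x(t,L)=u_{xx}(t,L)=0&\text{in }(0,T),\\
u(0,x)=u_0(x)&\text{in }(0,L),
\end{cases}
\end{equation}
where $u$ is real and the control $f$ acts in a subinterval $\omega$. The question is that of \emph{small-time global exact controllability}:

\smallskip
\noindent\textit{Can two states of arbitrary size be joined by a solution of \eqref{S1}, however short the time $T$ and the interval $\omega$ may be?}
\smallskip

For a weight $m>0$ we write $L^2_{m(x)dx}$ for the space of functions with $\int_0^Lu^2m\,dx<\infty$. Function spaces are over $(0,L)$ unless otherwise stated, and supports of forces are taken relative to $(0,T)\times(0,L)$. We set
\begin{gather*}
H=L^2_{\frac1{L-x}dx},\qquad X_T=C([0,T];L^2)\cap L^2(0,T;H^2_0),\\
Y_T=L^1(0,T;L^2)+L^2(0,T;H^{-2}).
\end{gather*}
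For all $u_0\in L^2$ and $f\in Y_T$, system \eqref{S1} has a unique solution in $X_T$ (Proposition \ref{wp}).

\subsection{Previous results}
On a bounded interval, Glass and Guerrero \cite{GG} proved local boundary controllability results for fifth order KdV equations, and Chen \cite{Chen} proved the local null controllability of \eqref{S1} from any subinterval. The closest work is that of Capistrano-Filho and Gomes \cite{CG}, which follows the study of the KdV equation by Capistrano-Filho, Pazoto and Rosier \cite{CPR}. For $\omega=(L-\nu,L)$, \cite[Theorem 1.1]{CG} joins any two \emph{sufficiently small} states of $H$. For $\omega=(l_1,l_2)$, $l_1<l_1'<l_2<L$ and small data, \cite[Theorem 1.2]{CG} prescribes the final state on $(0,l_1')$ and makes it vanish on $(l_2,L)$. Control on the remaining interval $(l_1',l_2)$ is Problem $\mathcal A$ of that paper.

The large-data results known to us concern other settings. On the circle, Zhao and Zhang \cite{ZZ} obtained exact controllability of the Kawahara equation in a time that depends on the size of the data. Ahamed and Mondal \cite{AM} and Mondal \cite{Mondal} obtained approximate controllability on the circle in any time, with forces that are not localized in space. For KdV on an interval, Chapouly \cite{Chapouly} proved global controllability in any time, using boundary controls together with a force acting on the whole interval. Recently Niu and Xiang \cite{NX} proved small-time global exact controllability of the cubic Schr\"odinger equation on the circle with a localized force. We know of no published result of this type for \eqref{S1}.

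\subsection{Main results}
The first theorem removes both smallness conditions from \cite[Theorem 1.1]{CG}, keeps the same class of controls, and identifies the reachable set.

\begin{theorem}\label{thmA}
Let $T>0$, $0<\nu<L$ and $\omega=(L-\nu,L)$. For every $u_0\in L^2$ and every $u_1\in H$ there is a control
\[
f\in L^2(0,T;H^{-2}),\qquad \supp f\subset(0,T)\times\omega,\qquad \int_0^T(T-t)\|f(t)\|_{L^2}^2\,dt<\infty,
\]
such that the solution $u\in X_T$ of \eqref{S1} satisfies $u(T)=u_1$. If $u_0\in H$, then $u\in C([0,T];H)$.

Conversely, $u(T)\in H$ for all $u_0\in L^2$ and $f\in L^2(0,T;H^{-2})$. Thus the set reachable by such controls equals $H$, for every initial state and every time.
\end{theorem}

The proof has three ingredients. First, the control emits two wave packets of wavelength $h$ and amplitude $h^{-3}$, which cross the interval in a time of order $h^4$. One overtakes the other, and the collision adds to the state an almost arbitrary function of size one. This is an effect of fourth order in the amplitude, and we compute its coefficient. Second, the packets create a boundary layer at $x=0$, where the error of our expansion is large in $L^2$. We show that the equation is stable in $L^2_{x^6dx}$, where that error is small. Third, Schauder's theorem turns approximate controllability into exact controllability.

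Large auxiliary trajectories are the basis of Coron's return method \cite{Coron}. High-frequency packets and WKB expansions are used for global control in \cite{NX}, where a single packet circles the torus many times. The form of our expansion is that of weakly nonlinear geometric optics, see \cite{JMR}. The idea of letting a boundary layer dissipate after a fast control phase appears in Marbach's work on Burgers' equation \cite{Marbach}. The linear theory in $H$ and the cut-off argument for regional control come from \cite{CPR,CG}. The new points are the collision mechanism, the weighted stability estimate, and the way they are combined with the linear theory.

The second theorem concerns an arbitrary control interval.

\begin{theorem}\label{thmB}
Let $T>0$ and $\omega=(l_1,l_2)$ with $0<l_1<l_2\le L$. Let $u_0,u_1\in L^2$, and let $\bar u$ solve \eqref{S1} with $f=0$.
\begin{itemize}
\item[(i)] For each $l_1'\in(l_1,l_2)$ there is $f\in L^2(0,T;H^{-2})$, supported in $(0,T)\times\omega$, such that $u(T)=u_1$ on $(0,l_1')$ and $u(T)=\bar u(T)$ on $(l_2,L)$.
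\item[(ii)] There is $f\in Y_T$, supported in $(0,T)\times\omega$, such that $u(T)=u_1$ on $(0,l_2)$ and $u(T)=\bar u(T)$ on $(l_2,L)$.
\item[(iii)] There is $\delta=\delta(L,T,\omega)>0$ such that, if $\|u_0\|_{L^2}\le\delta$, then (i) and (ii) hold with $0$ in place of $\bar u(T)$, for every $u_1\in L^2$.
\end{itemize}
\end{theorem}

For $l_2=L$, part (ii) is small-time global exact controllability in the unweighted space $L^2$ with controls in $Y_T$. By Theorem \ref{thmA}, controls in $L^2(0,T;H^{-2})$ would not suffice for this. Parts (ii) and (iii) answer Problem $\mathcal A$ of \cite{CG} affirmatively for controls in $Y_T$.

Section \ref{Sec2} contains the weighted estimates. Section \ref{Sec3} studies the collision and proves approximate controllability. Theorems \ref{thmA} and \ref{thmB} are proved in Sections \ref{Sec4} and \ref{Sec5}, and Section \ref{Sec6} collects comments and open questions.

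\section{The Kawahara equation in weighted Sobolev spaces}\label{Sec2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, and
\[
|w|_a=\|x^aw\|.
\]
Note that $H_0^2\subset H\subset L^2$, and that the dual of $H$ with respect to $L^2$ is $H'=L^2_{(L-x)dx}$.

\subsection{The linear system}
Let $\cA=\partial_x^5-\partial_x^3-\partial_x$, with domain $D(\cA)=\{w\in H^5\cap H^2_0:\ w_{xx}(L)=0\}$. The same letter denotes the differential expression. For $w\in D(\cA)$ and $\chi\in C^\infty([0,L])$, integration by parts gives
\begin{equation}\label{mult}
2(\chi w,\cA w)=-\chi(0)w_{xx}(0)^2-5\!\int\!\chi'w_{xx}^2+\!\int\!(5\chi'''-3\chi')w_x^2+\!\int\!(\chi'+\chi'''-\chi^{(5)})w^2.
\end{equation}
So $\cA$ is dissipative. Its adjoint is conjugate to it by the reflection $x\mapsto L-x$, and is dissipative too. Hence $\cA$ generates a contraction semigroup $S(t)$ on $L^2$. The solution of $w_t=\cA w+F$, $w(0)=w_0$, is
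\begin{equation}\label{duh}
w(t)=S(t)w_0+\int_0^tS(t-t')F(t')\,dt'.
\end{equation}
It is classical for smooth compactly supported data, and is defined by density in general. Differential inequalities below are meant in integrated form, in which they extend by density. The following estimates are essentially in \cite{CG}; we include the proof.

\begin{proposition}\label{lin}
The following hold with constants that are uniform for bounded $T$.
\begin{itemize}
\item[(i)] $\|w\|_{X_T}\le C(\|w_0\|+\|F\|_{Y_T})$.
\item[(ii)] If $F=0$, then $\sup_t|w|_{1/2}^2+\int_0^T\big(\|w\|_{H^2}^2+t\|w\|_{H^4}^2\big)dt\le C|w_0|_{1/2}^2$.
\item[(iii)] $\|w\|_{C([0,T];H)}\le C(\|w_0\|_H+\|F\|_{L^2(0,T;H^{-2})})$.
\item[(iv)] $\|S(t)w_0\|_H\le Ct^{-1/2}\|w_0\|$ for $0<t\le T$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), use \eqref{mult} with $\chi=1+x$ and Gronwall's lemma. The first two terms in (ii) are bounded in the same way, with $\chi=x$ and
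\begin{equation}\label{easy}
\|w\|^2=-2\int xww_x\le C|w|_{1/2}\|w_x\|.
\end{equation}
By (i), applied to $w_0$ and $\cA w_0$, the map $w_0\mapsto S(\cdot)w_0$ is bounded from $L^2$ to $L^2(0,T;H^2)$ and from $H^5_0$ to $L^2(0,T;H^7)$. Since $[L^2,H_0^5]_{2/5}=H^2_0$ \cite[Chapter 1, Theorem 11.6]{LM}, it is bounded from $H_0^2$ to $L^2(0,T;H^4)$. Therefore
\[
\int_0^Tt\|w\|_{H^4}^2dt=\int_0^T\!\!\int_{t'}^T\|w(t)\|_{H^4}^2\,dt\,dt'\le C\int_0^T\|w(t')\|_{H^2}^2dt',
\]
which completes (ii).

By (ii) and reflection, $S(\cdot)^*\psi$ is bounded in $L^\infty(0,T;H')\cap L^2(0,T;H_0^2)$ by $C\|\psi\|_{H'}$. Pairing \eqref{duh} with $\psi$ gives the bound in (iii), and continuity follows by density. Finally, (iii) and (i) give $t\|S(t)w_0\|_H^2\le C\int_0^t\|S(t')w_0\|_H^2dt'\le C\|w_0\|^2$.
\end{proof}

\subsection{The nonlinear system}
A solution of \eqref{S1} is a function $u\in X_T$ that satisfies \eqref{duh} with $w_0=u_0$ and $F=f-uu_x$. Since $H^2_0\subset W^{1,\infty}$, we have
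\begin{equation}\label{bil}
\|(uv)_x\|_{H^{-2}}\le C\|u\|\,\|v\|.
\end{equation}

\begin{proposition}\label{wp}
For $u_0\in L^2$ and $f\in Y_T$, system \eqref{S1} has a unique solution. The map $(u_0,f)\mapsto u\in X_T$ is Lipschitz on bounded sets, uniformly for bounded $T$. If $f=0$, then $\|u(t)\|$ is nonincreasing. If $f\in L^2(0,T;H^{-2})$, then $u(T)\in H$, and if moreover $u_0\in H$, then $u\in C([0,T];H)$.
\end{proposition}

\begin{proof}
By \eqref{bil}, $\|(uv)_x\|_{Y_\tau}\le C\tau^{1/2}\|u\|_{X_\tau}\|v\|_{X_\tau}$. The contraction principle gives existence, uniqueness and Lipschitz dependence on intervals whose length depends only on the size of the data. It remains to find an a priori bound.

Let $E=\sup_t\|u\|$ and $K=\|u_{xx}\|_{L^2_{t,x}}$ on an interval of existence. With constants depending on the size of the data, \eqref{mult} with $\chi=1$ gives $E^2\le C(1+K)$, and it gives monotonicity if $f=0$. With $\chi=x$ and $\|u\|_\infty\le C\|u\|^{3/4}\|u_{xx}\|^{1/4}$ we get
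\[
K^2\le C(1+E^2+K)+C\iint|u|^3\le C(1+K)+CE^{11/4}K^{1/4}\le C(1+K)^{13/8}.
\]
So $K$ and $E$ are bounded. The last assertion follows from \eqref{bil} and Proposition \ref{lin}(iii),(iv).
\end{proof}

\subsection{Stability in $L^2_{x^6dx}$}
For $\chi=x^6$, identity \eqref{mult} contains a term of the wrong sign which is not of lower order near $x=0$. We compensate for it with primitives of $w$. Set
\[
\cD(w)=|w_{xx}|_{5/2}^2+|w|_{1/2}^2 .
\]

\begin{lemma}\label{lyap}
There is a symmetric bilinear form $\cE$ on $L^2$, with $|w|_3^2\le\cE(w,w)\le C|w|_3^2$, such that
\begin{align}
2\cE(w,\cA w)&\le-\cD(w)+C|w|_3^2&&\text{for }w\in D(\cA),\label{E1}\\
|\cE(w,(Uw)_x)|&\le C\|U_x\|_\infty|w|_3^2&&\text{for }U,w\in H^2_0,\label{E2}\\
|\cE(w,ww_x)|&\le C|w|_3\,\cD(w)&&\text{for }w\in H^2_0.\label{E3}
\end{align}
\end{lemma}

\begin{proof}
For $w\in H_0^2$,
\begin{equation}\label{interp}
|w_x|_{3/2}^2=-\int x^3ww_{xx}+3|w|_{1/2}^2\le|w|_{1/2}|w_{xx}|_{5/2}+3|w|_{1/2}^2.
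\end{equation}
Hence \eqref{mult} gives, for $w\in D(\cA)$ and some $C_1>0$,
\begin{equation}\label{x6}
2(x^6w,\cA w)\le-2|w_{xx}|_{5/2}^2+C_1|w|_{1/2}^2.
\end{equation}
Let $Jg(x)=\int_x^Lg$. Hardy's inequality says that $|Jg|_a\le2|g|_{a+1}$ for $a\ge0$. Fix a smooth $\theta$ equal to $1$ on $[0,L/3]$ and to $0$ on $[2L/3,L]$, and put $P_w=-J^3(\theta w)$. Then $P_w'''=\theta w$, $P_w$ vanishes near $L$, and
\begin{equation}\label{hardy}
\|P_w\|+\|xP_w'\|\le C|w|_3,\qquad\|P_w\|_{H^2}\le C|w|_1.
\end{equation}
Define
\[
\cB(w,z)=12(P_w,P_z)+(x^2P_w',P_z'),\qquad \cE(w,z)=(x^6w,z)+\frac{C_1+2}{10}\,\cB(w,z).
\]
The equivalence of $\cE(w,w)$ with $|w|_3^2$ follows from \eqref{hardy}.

\emph{Proof of \eqref{E1}.} Write $P=P_w$ and $p_i=P^{(i)}(0)$, so that $p_3=p_4=0$. We have $P_{\cA w}=\cA P+Q$ with $Q=J^3[\cA,\theta]w$. The commutator has order four and its coefficients are supported in $[L/3,2L/3]$. So $\|Q\|_{H^1}\le C\|w\|_{H^2(L/3,L)}\le C\cD(w)^{1/2}$. Integration by parts gives
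\begin{align*}
2(P,\cA P)&=-p_2^2+2p_0p_2-p_1^2+p_0^2\le-\tfrac12p_2^2+3p_0^2,\\
2(x^2P',\cA P')&=-10\int x\theta^2w^2+6p_2^2-6\int x(P'')^2+2p_1^2+2\int x(P')^2.
\end{align*}
The terms in $p_2^2$ cancel in $\cB$, and $|p_0|+|p_1|\le C|w|_1$ by \eqref{hardy}. Thus
\[
2\cB(w,\cA w)\le-10|w|_{1/2}^2+C|w|_1^2+C|w|_3\cD(w)^{1/2}.
\]
With \eqref{x6} this yields $2\cE(w,\cA w)\le-2\cD(w)+C|w|_1^2+C|w|_3\cD(w)^{1/2}$. Since $|w|_1\le|w|_{1/2}^{4/5}|w|_3^{1/5}$, Young's inequality gives \eqref{E1}.

\emph{Proof of \eqref{E2} and \eqref{E3}.} For $g\in H^1$ we have $P_{g_x}=J^2(\theta g)+J^3(\theta'g)$, so $|P_{g_x}|+x|P_{g_x}'|\le CJ(x|g|)$ pointwise. By the inequalities of Hardy and Minkowski,
\[
|\cB(w,g_x)|\le C|w|_3\min\Big\{|g|_2,\ \int x^{3/2}|g|\Big\}.
\]
For $g=Uw$ use the first bound and $|U(x)|\le x\|U_x\|_\infty$. For $g=w^2$ use the second. The remaining parts of $\cE$ satisfy
\begin{align*}
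2|(x^6w,(Uw)_x)|&=\Big|\int(x^6U_x-6x^5U)w^2\Big|\le7\|U_x\|_\infty|w|_3^2,\\
|(x^6w,ww_x)|&=2\Big|\int x^5w^3\Big|\le2|w|_3|w|_{1/2}\|x^{3/2}w\|_\infty .
\end{align*}
Finally $\|x^{3/2}w\|_\infty\le C(|w|_{1/2}+|w_x|_{3/2})\le C\cD(w)^{1/2}$ by \eqref{interp}.
\end{proof}

\begin{proposition}\label{stab}
For each $m>0$ there are $\eta_m,C_m>0$ with the following property. Let $0<\tau\le1$, and let $u,U\in X_\tau$ solve \eqref{S1} with forces $f$ and $f+R$, where $R\in L^1(0,\tau;L^2)$. Assume that $\int_0^\tau\|U_x\|_\infty dt\le m$, and set
\[
w=u-U,\qquad\eta=|w(0)|_3+\int_0^\tau|R|_3\,dt.
\]
\begin{itemize}
\item[(i)] If $\eta\le\eta_m$, then $\sup_t|w|_3^2+\int_0^\tau|w|_{1/2}^2dt\le C_m\eta^2$.
\item[(ii)] If $R=0$ and $\eta\le\eta_m\tau$, then $\|w(\tau)\|\le C_m\eta/\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $w$ satisfies \eqref{duh} with $F=-(Uw)_x-ww_x-R\in L^1(0,\tau;L^2)$. By Lemma \ref{lyap}, $E(t)=\cE(w,w)$ obeys
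\[
E'+\cD(w)\le C(1+\|U_x\|_\infty)E+CE^{1/2}\cD(w)+C|R|_3E^{1/2}.
\]
As long as $CE^{1/2}\le1/2$, Gronwall's lemma gives $\sup E+\int\cD(w)\le C_m\eta^2$. For small $\eta$, a continuity argument extends this to $[0,\tau]$. This proves (i).

For (ii), use (i) to pick $t_1\in(0,\tau/2)$ with $|w(t_1)|_{1/2}^2\le C_m\eta^2/\tau$. This quantity is small if $\eta_m$ is. By \eqref{mult} with $\chi=x$,
\[
\frac d{dt}|w|_{1/2}^2+5\|w_{xx}\|^2+3\|w_x\|^2=\|w\|^2-\int(xU_x-U)w^2+\frac23\int w^3.
\]
By \eqref{easy} and $\|w\|_\infty\le C\|w_x\|$, the right side is at most
\[
\|w_x\|^2+C(1+\|U_x\|_\infty)|w|_{1/2}^2+C|w|_{1/2}\|w_x\|^2.
\]
The same continuity argument gives $\int_{t_1}^\tau\|w_x\|^2dt\le C_m\eta^2/\tau$. So $\|w(t_2)\|\le C_m\eta/\tau$ for some $t_2\in(t_1,\tau)$. We conclude with $\frac d{dt}\|w\|^2\le\|U_x\|_\infty\|w\|^2$, which follows from \eqref{mult} with $\chi=1$.
\end{proof}

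\section{Approximate controllability for Kawahara equation}\label{Sec3}

Fix $\nu\in(0,L)$. This section shows that any function can be added to the state, approximately and in a very short time.

\begin{proposition}\label{kick}
Let $\cK\subset L^2$ be compact, $\phi\in L^2$ and $\varepsilon,\tau_0>0$. There are $\tau\in(0,\tau_0)$ and a continuous map $z\mapsto f_z$ from $\cK$ to $L^2(0,\tau;L^2)$, with $f_z=0$ for $x<L-\nu/2$, such that the solution of \eqref{S1} with data $(z,f_z)$ satisfies
\[
\|u(\tau)-z-\phi\|\le\varepsilon\qquad\text{for all }z\in\cK.
\]
\end{proposition}

\subsection{Two wave packets}
Write $\cN(u)=u_t-\cA u+uu_x$. If $u(t,x)=h^{-4}v(s,x)$ with $s=t/h^4$, then
\begin{equation}\label{scale}
\cN(u)=h^{-8}\cN_h(v),\qquad\cN_h(v)=v_s-h^4\cA v+vv_x.
\end{equation}
Fix $k_1=1$ and a transcendental number $k_2>1$, and put $c_j=5k_j^4$. Let $\ee_1,\ee_2$ be the canonical basis of $\mathbb Z^2$. For $n\in\mathbb Z^2$ set
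\[
|n|=|n_1|+|n_2|,\qquad\kappa_n=n_1k_1+n_2k_2,\qquad\Omega_n=n_1k_1^5+n_2k_2^5.
\]
The relation $\Omega_n=\kappa_n^5$ can hold only as a polynomial identity in $k_2$. Hence
\begin{equation}\label{nonres}
\Omega_n\ne\kappa_n^5\quad\text{unless}\quad n\in\{0,\pm\ee_1,\pm\ee_2\}.
\end{equation}
For $v=\sum_nV_n(s,x)e^{i(\kappa_nx+\Omega_ns)/h}$ we have $h\cN_h(v)=\sum_n\mathcal R_ne^{i(\kappa_nx+\Omega_ns)/h}$, where
\begin{equation}\label{Rn}
\mathcal R_n=\big(i\Omega_n+h\partial_s-D_n^5+h^2D_n^3+h^4D_n\big)V_n+\frac12D_n\sum_{n'}V_{n'}V_{n-n'}
\end{equation}
and $D_n=i\kappa_n+h\partial_x$.

Let $a_1,a_2\in C_c^\infty(L,\infty)$ and $\zeta\in C_c^\infty(0,L)$ be real, and extend them by zero to $\R$. As functions of $(s,x)$, the profiles $a_j$ and $r_j:=a_j^2$ and their derivatives are always evaluated at $x+c_js$. They are supported in
\[
\Sigma_j=\{(s,x):\ x+c_js\in\supp a_j\}.
\]
Choose $s_*>0$ so large that $\Sigma_1\cup\Sigma_2$ does not meet $[s_*,\infty)\times[0,L]$. It does not meet $(-\infty,0]\times[0,L]$ either.

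\begin{lemma}\label{wkb}
There are formal series $V_n=\sum_{p\ge1}h^pV_{n,p}$, with $V_{n,p}\in C^\infty(\R^2)$, such that $\mathcal R_n=0$ for all $n$ and
\[
V_{\pm\ee_j}=ha_j,\qquad V_0=-h^2\Big(\frac{r_1}{c_1}+\frac{r_2}{c_2}\Big)+h^4\zeta\qquad\text{at }s=0.
\]
They satisfy $V_{-n,p}=\overline{V_{n,p}}$, $V_{n,p}=0$ for $|n|>p$, and $\supp V_{n,p}\subset\Sigma_j$ if $n_j\neq0$. Moreover
\begin{equation}\label{lead}
V_{\ee_j,1}=a_j,\qquad V_{0,1}=0,\qquad V_{0,2}=-\frac{r_1}{c_1}-\frac{r_2}{c_2}.
\end{equation}
When $\zeta$ ranges over a finite-dimensional space, each $V_{n,p}$ is a polynomial in $\zeta$ with smooth coefficients.
\end{lemma}

\begin{proof}
We argue by induction on $p$. Suppose that all profiles of order less than $p$ are known.

For $n\notin\{0,\pm\ee_1,\pm\ee_2\}$, the coefficient of $h^p$ in $\mathcal R_n$ is $i(\Omega_n-\kappa_n^5)V_{n,p}$ plus known terms. By \eqref{nonres} this determines $V_{n,p}$. Next, the coefficient of $h^{p+1}$ in $\mathcal R_0$ is $\partial_sV_{0,p}$ plus known terms, which determines $V_{0,p}$. For $p=1$ all these profiles vanish.

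Last, the coefficient of $h^{p+1}$ in $\mathcal R_{\pm\ee_j}$ is $(\partial_s-c_j\partial_x)V_{\pm\ee_j,p}$, plus known terms, plus multiples of products $V_{n',1}V_{n'',p}$ with $|n'|=1$ and $|n''|\in\{0,2\}$. These products vanish if $p=1$ and have just been determined otherwise. So $V_{\pm\ee_j,p}$ is found by solving a transport equation.

The listed properties pass through each step. For the supports, note that if $n_j\ne0$, then in each product $V_{n'}V_{n-n'}$ one index has a nonzero $j$th component, and that transport at speed $-c_j$ preserves $\Sigma_j$. Finally, \eqref{lead} follows from $(\partial_s-c_j\partial_x)V_{\ee_j,1}=0$ and $\partial_sV_{0,2}+\partial_x(r_1+r_2)=0$.
\end{proof}

\subsection{The mean flow left by the collision}
Set $\alpha=k_1^2$, $\beta=k_2^2$, $\Delta=\alpha^2+\alpha\beta+\beta^2$, and
\begin{equation}\label{gamma}
\gamma=\frac6{25}\Big(\frac1{\alpha\beta\Delta}+\frac2{\Delta^2}\Big)>0,\qquad I(x)=\int_\R r_1(x+c_1s)\,r_2(x+c_2s)\,ds.
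\end{equation}

\begin{lemma}\label{coll}
For $x\in[0,L]$ we have $V_0(s_*,x)=h^4\big(\zeta(x)-\gamma I'(x)\big)+O(h^5)$.
\end{lemma}

\begin{proof}
All identities in this proof are between formal series. For $x\in[0,L]$ write $\av g=\int_0^{s_*}g(s,x)\,ds$. We use two rules.
\begin{itemize}
\item[(a)] If $g$ is supported in $\Sigma_1\cup\Sigma_2$, then $\av{g_s}=0$.
\item[(b)] If $g$ is a function of $x+c_js$ supported in $\Sigma_j$, then $\av{g_x}=0$.
\end{itemize}
Let $I_1=\av{r_1'r_2}$ and $I_2=\av{r_1r_2'}$. Then $I_1+I_2=I'$, and $c_1I_1+c_2I_2=0$ by (a). Hence
\begin{equation}\label{I12}
I_1=\frac{c_2}{c_2-c_1}I',\qquad I_2=-\frac{c_1}{c_2-c_1}I'.
\end{equation}
Write $V_{\ee_j}=hA_j$, $V_0=h^2M$, and $V_n=h^2B_n$ for $|n|=2$. The equation $\mathcal R_0=0$ reads
\begin{equation}\label{mean}
M_s+\partial_x\big(|A_1|^2+|A_2|^2\big)+\frac{h^2}2\partial_x\Big(M^2+\sum_{|n|=2}|B_n|^2\Big)=O(h^4).
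\end{equation}
We must integrate it in $s$ up to an error $O(h^3)$.

\smallskip\noindent\textbf{Step 1: second harmonics.} Put
\[
d(\xi,\eta)=(\xi+\eta)^5-\xi^5-\eta^5,\qquad q(\xi,\eta)=\frac{\xi+\eta}{d(\xi,\eta)}=\frac1{5\xi\eta(\xi^2+\xi\eta+\eta^2)},
\]
and $q_\pm=q(k_1,\pm k_2)$, $A_2^+=A_2$, $A_2^-=\overline{A_2}$. For $n=(1,\pm1)$ and $(\xi,\eta)=(k_1,\pm k_2)$, the equation $\mathcal R_n=0$ is
\[
\big(-id+h(\partial_s-5\kappa_n^4\partial_x)\big)B_n+(i\kappa_n+h\partial_x)(A_1A_2^\pm)=O(h^2).
\]
We have $(\partial_s-5\kappa_n^4\partial_x)(a_1a_2)=-d_\xi a_1'a_2-d_\eta a_1a_2'$, as well as $q_\xi=(1-qd_\xi)/d$ and $q_\eta=(1-qd_\eta)/d$. It follows that
\begin{equation}\label{B}
B_{(1,\pm1)}=q_\pm A_1A_2^\pm-ih\big(q_\xi a_1'a_2+q_\eta a_1a_2'\big)+O(h^2),
\end{equation}
with $q_\xi,q_\eta$ evaluated at $(k_1,\pm k_2)$. In the same way,
\begin{equation}\label{B2}
B_{2\ee_j}=\tfrac12q(k_j,k_j)A_j^2-ih\,q_\xi(k_j,k_j)\,a_ja_j'+O(h^2).
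\end{equation}

\smallskip\noindent\textbf{Step 2: the first packet.} In this step we drop the index $1$ from $A_1,a_1,k_1,c_1$. The equation $\mathcal R_{\ee_1}=0$ is
\begin{equation}\label{amp}
\begin{split}
(\partial_s-c\partial_x)A&+ih\big(10k^3A_{xx}-k^3A+kN\big)\\
&+h^2\big(10k^2A_{xxx}-3k^2A_x+N_x\big)=O(h^3),
\end{split}
\end{equation}
where $N=MA+B_{(2,0)}\overline A+B_{(1,1)}\overline{A_2}+B_{(1,-1)}A_2$. By \eqref{lead}, \eqref{B} and \eqref{B2}, the leading term of $N$ is
\[
N^0=a(\sigma_0r_1+\sigma r_2),\qquad\sigma=q_++q_--\frac1{c_2},
\]
with a real constant $\sigma_0$. Multiply \eqref{amp} by $2\overline A$, take real parts and integrate in $s$. The terms $aa'''$ and $aa'$ disappear by (b), and we get
\begin{equation}\label{flux}
c\av{\partial_x|A|^2}=-20hk^3\av{\partial_x\im(\overline AA_x)}-2hk\av{\im(\overline AN)}+2h^2\av{aN^0_x}+O(h^3).
\end{equation}

We evaluate the three terms. Let $b=\im V_{\ee_1,2}$ and $Z=ab_x-a'b$, so that $\im(\overline AA_x)=hZ+O(h^2)$. By \eqref{amp}, $(\partial_s-c\partial_x)b=-10k^3a''+k^3a-kN^0$. Therefore
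\[
(\partial_s-c\partial_x)Z=-10k^3(aa'''-a'a'')-kr_1(\sigma_0r_1'+\sigma r_2').
\]
Rules (a) and (b) give $c\av{Z_x}=k\sigma I_2$. Since $c=5k^4$, the first term in \eqref{flux} is $-4h^2\sigma I_2+O(h^3)$.

As $M$ is real, \eqref{B}, \eqref{B2} and (b) show that the second term is $h^2(\mu_1I_1+\mu_2I_2)+O(h^3)$, where
\begin{align*}
\mu_1&=k_1\sum_\pm q_\xi(k_1,\pm k_2)=k_1\partial_{k_1}(q_++q_-),\\
\mu_2&=k_1\sum_\pm q_\eta(k_1,\pm k_2)=k_1\partial_{k_2}(q_+-q_-).
\end{align*}
The third term is $h^2\sigma(I_1+2I_2)$. Altogether,
\begin{equation}\label{flux2}
c_1\av{\partial_x|A_1|^2}=h^2\big((\sigma+\mu_1)I_1+(\mu_2-2\sigma)I_2\big)+O(h^3).
\end{equation}

\smallskip\noindent\textbf{Step 3: the coefficient.} From the definition of $q$,
\begin{gather*}
5(q_++q_-)=-\frac2\Delta,\qquad5(q_+-q_-)=\frac{2(\alpha+\beta)}{k_1k_2\Delta},\qquad5\sigma=-\frac2\Delta-\frac1{\beta^2},\\
5\mu_1=\frac{4\alpha(2\alpha+\beta)}{\Delta^2},\qquad5\mu_2=\frac{2(\beta-\alpha)}{\beta\Delta}-\frac{4(\alpha+\beta)(\alpha+2\beta)}{\Delta^2}.
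\end{gather*}
By \eqref{I12} and \eqref{flux2}, $25\av{\partial_x|A_1|^2}=h^2I'\,G(\alpha,\beta)/(\beta^2-\alpha^2)+O(h^3)$, where
\begin{align*}
G(\alpha,\beta)&=5\Big(\frac{\beta^2}{\alpha^2}(\sigma+\mu_1)+2\sigma-\mu_2\Big)\\
&=-\frac1{\alpha^2}-\frac2{\beta^2}-\frac2\Delta\Big(\frac{\beta^2}{\alpha^2}+3-\frac\alpha\beta\Big)+\frac4{\Delta^2}\Big(\frac{\beta^3}\alpha+\alpha^2+3\alpha\beta+4\beta^2\Big).
\end{align*}
The formula for $A_2$ is obtained by exchanging $\alpha$ and $\beta$. The sum of the two coefficients is
\begin{align*}
\frac{G(\alpha,\beta)-G(\beta,\alpha)}{\beta^2-\alpha^2}
&=\frac1{\alpha^2\beta^2}-\frac2\Delta\Big(\frac{\alpha^2+\beta^2}{\alpha^2\beta^2}+\frac1{\alpha\beta}\Big)+\frac4{\Delta^2}\Big(\frac{\alpha^2+\beta^2}{\alpha\beta}+3\Big)\\
&=-\frac1{\alpha^2\beta^2}+\frac4{\alpha\beta\Delta}+\frac8{\Delta^2}.
\end{align*}
To leading order, $\frac12(M^2+\sum|B_n|^2)$ is a linear combination of $r_1^2$, $r_2^2$ and $r_1r_2$. By (b), only $r_1r_2$ contributes to the integral of \eqref{mean}. Its coefficient, multiplied by $25$, is
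\[
25\Big(\frac1{c_1c_2}+q_+^2+q_-^2\Big)=\frac1{\alpha^2\beta^2}+\frac2{\alpha\beta\Delta}+\frac4{\Delta^2}.
\]
The last two displays add up to $25\gamma$. So \eqref{mean} gives $M(s_*,x)-M(0,x)=-h^2\gamma I'(x)+O(h^3)$. Since $M(0,x)=h^2\zeta(x)$ on $[0,L]$, the lemma follows.
\end{proof}

\begin{lemma}\label{dense}
As $a_1,a_2$ vary, those functions $-\gamma I'|_{(0,L)}$ that belong to $C_c^\infty(0,L)$ form a dense subset of $L^2$.
\end{lemma}

\begin{proof}
With $\lambda=c_1/c_2\in(0,1)$ we have $I(x)=c_2^{-1}\int r_1((1-\lambda)x+\lambda y)\,r_2(y)\,dy$. Given $\phi\in C_c^\infty(0,L)$, choose a smooth $\psi>0$ on $\R$ with $-\gamma\psi'=\phi$. Fix $y_0>L/\lambda$, and choose $a_1\in C_c^\infty(L,\infty)$ with
\[
a_1\big((1-\lambda)x+\lambda y_0\big)=\sqrt{\psi(x)}\qquad\text{for $x$ in a neighborhood of $[0,L]$.}
\]
Choose $a_2$ so that $r_2/c_2$ is a probability density supported close to $y_0$. On $[0,L]$, the function $-\gamma I'$ is then a mollification of $\phi$. As the support of $a_2$ shrinks, it has compact support in $(0,L)$ and tends to $\phi$.
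\end{proof}

\subsection{The boundary layer}
Fix $a_1,a_2$ such that $\phi:=-\gamma I'|_{(0,L)}\in C_c^\infty(0,L)$. Put $t_h=s_*h^4$.

\begin{lemma}\label{app}
There is $m>0$ with the following property. Let $\mathcal Z$ be a bounded subset of a finite-dimensional subspace of $C_c^\infty(0,L)$. For small $h$ and $\zeta\in\mathcal Z$ there is a real function $U\in C^\infty([0,t_h]\times[0,L])$, depending continuously on $\zeta$, such that $U(t)\in D(\cA)$ for all $t$, $U(0)=\zeta$, and
\[
\|U(t_h)-\zeta-\phi\|\le Ch,\qquad\int_0^{t_h}\|U_x\|_\infty dt\le m,\qquad\int_0^{t_h}\big|\mathbf 1_{\{x<L-\nu/2\}}\cN(U)\big|_3\,dt\le Ch^{1/2}.
\]
The constant $C$ and the threshold for $h$ depend on $\mathcal Z$, but $m$ does not.
\end{lemma}

\begin{proof}
The estimates below are uniform for $(s,x)\in[0,s_*]\times[0,L]$ and $\zeta\in\mathcal Z$. Let
\[
v^a=\sum_{p\le5}\sum_{|n|\le p}h^pV_{n,p}\,e^{i(\kappa_nx+\Omega_ns)/h}.
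\]
After this truncation, \eqref{Rn} is $O(h^6)$, so $\cN_h(v^a)=O(h^5)$. By Lemmas \ref{wkb} and \ref{coll}, $v^a(0)=h^4\zeta$ and $v^a(s_*)=h^4(\zeta+\phi)+h^5V_{0,5}(s_*)$ on $[0,L]$.

The equation $\mu^5=ik_j^5$ has two roots with negative real part, namely $ik_je^{2\pi i/5}$ and $ik_je^{4\pi i/5}$. So there is an exponentially decaying function $\Phi_j$ on $[0,\infty)$ with
\[
\Phi_j^{(5)}=ik_j^5\Phi_j,\qquad\Phi_j(0)=-1,\qquad\Phi_j'(0)=-ik_j.
\]
With $y=x/h$, set $v^\ell=2h\re\sum_ja_j(c_js)e^{ik_j^5s/h}\Phi_j(y)$. Define $g_0,g_1$ by
\[
h^2g_0(s)=(v^a+v^\ell)(s,0),\qquad h^2g_1(s)=h\partial_x(v^a+v^\ell)(s,0).
\]
The terms of order $h$ cancel, so $g_i$ and $hg_i'$ are bounded. Also $g_i(0)=0$ and $g_i(s_*)=O(h^3)$. Put
\[
v^b=v^\ell-h^2\big(g_0(s)(1+y)+g_1(s)y\big)e^{-y},\qquad v=v^a+v^b.
\]
Then $v=v_x=0$ at $x=0$. For some $c>0$ and each $l\ge0$ we have $(h\partial_x)^lv^b=O(he^{-cy})$. The equation for $\Phi_j$ gives $(\partial_s-h^4\partial_x^5)v^b=O(he^{-cy})$. Since $v^a$ and $hv^a_x$ are $O(h)$, we obtain
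\begin{equation}\label{res}
|\cN_h(v)|\le C\big(h^5+he^{-cx/h}\big).
\end{equation}

Take a smooth $\chi$, with $0\le\chi\le1$, equal to $1$ on $[0,L-\nu/2]$ and to $0$ near $L$. Define
\[
U(t,x)=\chi(x)h^{-4}v(t/h^4,x)+(1-\chi(x))\Big(\zeta(x)+\frac t{t_h}\phi(x)\Big).
\]
The boundary conditions hold, and so do the assertions on $U(0)$ and $U(t_h)$. The terms of order $h$ in $v$ do not involve $\zeta$. Hence $\|U_x\|_\infty\le h^{-4}(C_0+Ch)$ with $C_0$ independent of $\mathcal Z$, and we may take $m=s_*(C_0+1)$. Finally $|e^{-cx/h}|_3\le Ch^{7/2}$, so by \eqref{scale} and \eqref{res} the last integral in the statement is at most $Ch^4h^{-8}(h^5+h^{9/2})\le Ch^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{kick}]
By Lemma \ref{dense} we may assume that $\phi$ is as in Lemma \ref{app}. This fixes $m$.

Let $\bar u_z$ be the unforced solution issued from $z+\phi$. By Proposition \ref{wp} and the compactness of $\cK$, there is $\tau_1\in(0,\min\{1,\tau_0\})$ such that $\|\bar u_z(\tau_1)-z-\phi\|\le\varepsilon/2$ for all $z\in\cK$. The integrals $\int_0^{\tau_1}\|\partial_x\bar u_z\|_\infty dt$ are bounded. So Proposition \ref{stab}(ii) provides $\eta_1>0$ such that any unforced solution starting from a state $z'\in L^2$ with
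\begin{equation}\label{goal}
|z'-z-\phi|_3\le\eta_1
\end{equation}
lies within $\varepsilon$ of $z+\phi$ in $L^2$ after the time $\tau_1$.

It remains to reach \eqref{goal}. Given $\eta_2>0$, let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace of $C_c^\infty(0,L)$ such that $|z-\Pi z|_3\le\eta_2$ on $\cK$. Apply Lemma \ref{app} with $\mathcal Z=\Pi\cK$ and $\zeta=\Pi z$. On $(0,t_h)$ set
\[
f_z=\mathbf 1_{\{x>L-\nu/2\}}\cN(U),\qquad R=\mathbf 1_{\{x<L-\nu/2\}}\cN(U).
\]
Then $f_z$ depends continuously on $z$, and $U$ solves \eqref{S1} with force $f_z+R$. For small $\eta_2$ and $h$, Proposition \ref{stab}(i) gives
\[
|u(t_h)-z-\phi|_3\le C_m(\eta_2+Ch^{1/2})+\eta_2+Ch.
\]
Here $C_m$ does not depend on $\Pi$. Choose first $\eta_2$ and then $h$, so that the right side is at most $\eta_1$ and $\tau:=t_h+\tau_1<\tau_0$. Extend $f_z$ by zero to $(0,\tau)$.
\end{proof}

\section{Exact controllability for Kawahara equation}\label{Sec4}

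\subsection{Exact controllability: Linearized system}
Let $\mathcal F_T$ be the Hilbert space of those $f\in L^2(0,T;H^{-2})$ that vanish for $x<L-\nu/2$ and satisfy $\int_0^T(T-t)\|f\|^2dt<\infty$. The next result is \cite[Theorem 3.1]{CG}. We recall its proof, by the Hilbert Uniqueness Method, in our notation.

\begin{theorem}\label{hum}
For each $T>0$ there is a bounded linear operator $\Gamma:H\to\mathcal F_T$ such that $\int_0^TS(T-t)(\Gamma e)(t)\,dt=e$ for all $e\in H$.
\end{theorem}

\begin{proof}
Let $\rho\ge0$ be smooth, equal to $0$ on $[0,L-\nu/2]$ and to $1$ on $[L-\nu/4,L]$. For $\psi\in H'$ put
\[
v(t)=S(T-t)^*\psi,\qquad f_\psi=(\rho v_{xx})_{xx},\qquad\Lambda\psi=\int_0^TS(T-t)f_\psi\,dt.
\]
By Proposition \ref{lin}(ii),(iii), the maps $\psi\mapsto f_\psi\in\mathcal F_T$ and $\Lambda:H'\to H$ are bounded, and $\int\psi\,\Lambda\psi=\iint\rho v_{xx}^2$. If this form is coercive, we can take $\Gamma e=f_{\Lambda^{-1}e}$. By reflection, coercivity follows from
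\begin{equation}\label{obs}
|w_0|_{1/2}^2\le C\int_0^T\!\!\int_0^{\nu/4}w_{xx}^2,\qquad w=S(\cdot)w_0,\quad w_0\in L^2_{xdx}.
\end{equation}
In \eqref{mult} take $\chi$ equal to $x$ near $0$, positive on $(0,L]$ and constant on $[\nu/4,L]$. Multiplying by $T-t$ and integrating, we get \eqref{obs} with the additional term $C\int_0^T\|w\|^2dt$ on the right. This term is compact, by Proposition \ref{lin}(ii) and the Aubin--Lions lemma.

To remove it, it suffices to show that the right side of \eqref{obs} vanishes only for $w_0=0$. If it vanishes, the boundary conditions give $w=0$ on $(0,T)\times(0,\nu/4)$. Holmgren's theorem then gives $w=0$ on $(0,T)\times(0,L)$, and so $w_0=0$.
\end{proof}

\subsection{Exact controllability: Nonlinear system}
We interrupt a small linear control shortly before its end, add $u_1$ to the state by Proposition \ref{kick}, and then resume the linear control. The latter is chosen so as to cancel all errors.

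\begin{proof}[Proof of Theorem \ref{thmA}]
The converse statement and the continuity in $H$ are contained in Proposition \ref{wp}. Let $T_1=T/2$, and let $\Gamma$ be given by Theorem \ref{hum} for the time $T_1$.

We shall use the following fact. If a family of solutions $y$ has initial states bounded in $L^2$ and forces bounded in $L^2_tH^{-2}_x$, then
\begin{equation}\label{cpt}
\text{the functions $yy_x$ form a relatively compact subset of $L^2_tH^{-2}_x$.}
\end{equation}
Indeed, $y$ is bounded in $L^\infty_tL^2_x\cap L^2_tH^2_x$ and $y_t$ is bounded in $L^2_tH^{-3}_x$. By the Aubin--Lions lemma the family is relatively compact in $L^2_{t,x}$, and \eqref{bil} applies.

\smallskip\noindent\textbf{Step 1: parameters.} For $0<\delta\le1$ let $\mathbb B=\{e\in H:\|e\|_H\le\delta\}$. For $\|y_0\|\le\delta^2$ and $e\in\mathbb B$, let $y$ solve \eqref{S1} on $[0,T_1]$ with data $(y_0,\Gamma e)$. Then $\|y\|_{X_{T_1}}\le C_2\delta$. By Proposition \ref{lin}(iii),(iv) and \eqref{bil}, we can fix $\delta$ so small that, for all $\tau\in(0,T_1)$,
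\begin{equation}\label{e1}
\|S(T_1)y_0\|_H+\Big\|\int_0^{T_1-\tau}S(T_1-t)\,yy_x\,dt\Big\|_H\le C\delta^2\le\frac\delta3.
\end{equation}
Consider next the solutions $\tilde y$ on $[T_1-\tau,T_1]$ with force $\Gamma e$, $e\in\mathbb B$, and with $\|\tilde y(T_1-\tau)\|\le C_2+\|u_1\|+1$. They are bounded in $L^\infty_tL^2_x$ uniformly in $\tau$. So $\tilde y\tilde y_x$ has norm $O(\tau^{1/2})$ in $L^2_tH^{-2}_x$. By Proposition \ref{lin}(iii) we can fix $\tau$ such that, for all of them,
\begin{equation}\label{e2}
\|S(\tau)u_1-u_1\|_H+\Big\|\int_{T_1-\tau}^{T_1}S(T_1-t)\,\tilde y\tilde y_x\,dt\Big\|_H\le\frac\delta3.
\end{equation}
By Proposition \ref{lin}(iv) we can then fix $\varepsilon\in(0,1]$ such that
\begin{equation}\label{e3}
\|S(\tau)r\|_H\le\delta/3\qquad\text{whenever }\|r\|\le\varepsilon.
\end{equation}

\smallskip\noindent\textbf{Step 2: two uses of Proposition \ref{kick}.} Applied with $\cK=\{u_0\}$ and $\phi=-u_0$, the proposition steers $u_0$ to a state of norm at most $\delta^2$ at some time $t_0<T/4$. Let $\mathcal C$ be the set of values on $[t_0,T]$ of the unforced solution issued from that state. It is compact, and its elements have norm at most $\delta^2$.

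Let $\cK$ be the closure in $L^2$ of the set of states
\[
z=y(T_1-\tau)=S(T_1-\tau)y_0+\int_0^{T_1-\tau}S(T_1-\tau-t)(\Gamma e-yy_x)\,dt,
\]
with $y_0\in\mathcal C$ and $e\in\mathbb B$. This set is compact. For the terms containing $y_0$ and $yy_x$, use the compactness of $\mathcal C$ and \eqref{cpt}. For the remaining term, note that $\Gamma e$ is bounded in $L^2(0,T_1-\tau;L^2)$. The integral is a compact operator from this space to $L^2$, because its adjoint $\psi\mapsto S(T_1-\tau-\cdot)^*\psi$ is compact by the Aubin--Lions lemma.

Apply Proposition \ref{kick} to this $\cK$, with $\phi=u_1$ and the above $\varepsilon$. We get $\tau'<T/4$ and controls $f_z$ that steer $z$ to $z+u_1+r(z)$ in time $\tau'$. The map $r:\cK\to L^2$ is continuous and $\|r(z)\|\le\varepsilon$.

\smallskip\noindent\textbf{Step 3: the fixed point.} For $e\in\mathbb B$, apply the following controls one after the other:
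\begin{enumerate}
\item the first control of Step 2, on $[0,t_0]$;
\item zero until the time $T/2-\tau'$, which leads to a state $y_0\in\mathcal C$ independent of $e$;
\item the restriction of $\Gamma e$ to $(0,T_1-\tau)$, which leads to a state $z\in\cK$;
\item $f_z$, which leads to $z+u_1+r(z)$;
\item the restriction of $\Gamma e$ to $(T_1-\tau,T_1)$; call $\tilde y$ the corresponding solution.
\end{enumerate}
The total duration is $T$, and the resulting control belongs to $\mathcal F_T$. By \eqref{duh} and Theorem \ref{hum}, the final state is $u(T)=u_1+e+\mathcal G(e)$, where
\begin{align*}
\mathcal G(e)={}&S(T_1)y_0-\int_0^{T_1-\tau}S(T_1-t)\,yy_x\,dt\\
&+S(\tau)u_1-u_1-\int_{T_1-\tau}^{T_1}S(T_1-t)\,\tilde y\tilde y_x\,dt+S(\tau)r(z).
\end{align*}
By \eqref{e1}--\eqref{e3}, $-\mathcal G$ maps $\mathbb B$ into itself. It is continuous by Propositions \ref{lin} and \ref{wp}. Its range is relatively compact in $H$, by \eqref{cpt}, the compactness of $r(\cK)$ and Proposition \ref{lin}(iii),(iv). Schauder's theorem gives $e\in\mathbb B$ with $e=-\mathcal G(e)$. For this $e$ we have $u(T)=u_1$.
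\end{proof}

\section{Regional controllability for Kawahara equation}\label{Sec5}

\begin{proof}[Proof of Theorem \ref{thmB}]
Fix $l_1<l_1'<b<l_2$ and a smooth $\chi$ equal to $1$ on $[0,l_1']$ and to $0$ on $[b,L]$. Since $u_1\mathbf 1_{(0,b)}\in H$, Theorem \ref{thmA} with $\nu=L-b$ gives a solution $y$, with force supported in $(0,T)\times(b,L)$, such that $y(0)=u_0$ and $y(T)=u_1\mathbf 1_{(0,b)}$.

Let $z\in X_T$ be a solution of $z_t=\cA z+F$, $z(0)=0$, with $F\in Y_T$, and set
\[
u=\chi y+(1-\chi)\bar u+z.
\]
Multiplication by $\chi$ preserves $D(\cA)$, and $[\cA,\chi]$ maps $H^2$ continuously to $H^{-2}$. By density in \eqref{duh}, $u$ is therefore the solution of \eqref{S1} with initial state $u_0$ and force
\[
f=[\cA,\chi](\bar u-y)+uu_x-\chi yy_x-(1-\chi)\bar u\bar u_x+F.
\]
Here $f-F\in L^2(0,T;H^{-2})$, and $\supp f\subset\big((0,T)\times[l_1',b]\big)\cup\supp z$. The choice $z=0$ proves (i).

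For (ii), let $g=(1-\chi)(u_1-\bar u(T))\mathbf 1_{(0,l_2)}$, which vanishes outside $(l_1',l_2)$. Write $g=\sum_ng_n$ with $g_n\in C_c^\infty(l_1',l_2)$ and $\sum\|g_n\|<\infty$. Choose $\tau_n\in(0,T)$ with $\tau_n\to0$ and $\sum\tau_n^{1/2}\|g_n\|_{H^5}<\infty$. Take a smooth $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$, and put $z_n=\vartheta((T-t)/\tau_n)g_n$. Then
\[
\|z_n\|_{X_T}+\|(\partial_t-\cA)z_n\|_{L^1(0,T;L^2)}\le C\big(\|g_n\|+\tau_n^{1/2}\|g_n\|_{H^5}\big).
\]
So $z=\sum z_n$ is admissible, with $F\in L^1(0,T;L^2)$ and $z(T)=g$. The sum is locally finite for $t<T$, hence $\supp z\subset(0,T)\times\omega$. Now $u(T)=u_1$ on $(0,l_2)$ and $u(T)=\bar u(T)$ on $(l_2,L)$.

For (iii) we use \cite[Theorem 1.1]{Chen}, see also \cite[Theorem 5.1]{CG}. It says that for any $T'>0$ and any open interval $\omega'\Subset(0,L)$ there is $\delta>0$ such that every $u_0$ with $\|u_0\|\le\delta$ is steered to $0$ by \eqref{S1} in time $T'$, with a force in $L^2((0,T')\times\omega')$. Apply it with $T'=T/2$ and $\omega'\Subset\omega$. Then apply (i) or (ii) on $[T/2,T]$, starting from the state $0$, for which $\bar u=0$.
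\end{proof}

\section{Further comments and open issues}\label{Sec6}

\begin{itemize}
\item[i.] Theorem \ref{thmB} has a boundary version. Extend $u_0,u_1\in L^2(0,L)$ by zero, apply part (i) on $(0,2L)$ with $\omega=(L,2L)$, and restrict to $(0,L)$. This joins $u_0$ to $u_1$ in time $T$ by a solution of the unforced equation in $C([0,T];L^2)\cap L^2(0,T;H^2)$ with $u(t,0)=u_x(t,0)=0$. The boundary data at $x=L$ play the role of controls.

\item[ii.] The power in the weight $x^6$ is dictated by \eqref{res}. Measured in $|\cdot|_a$, the boundary error is bounded by $Ch^{a-5/2}$, so the argument needs $a>5/2$. The usual estimates, with $a=0$ or $a=1/2$, are not enough.
\end{itemize}

The only smallness assumption in this paper is the one on $u_0$ in Theorem \ref{thmB}(iii). Our wave packets travel to the left, so they do not act on $(l_2,L)$.

\medskip
\noindent\textbf{Problem 1.} If $l_2<L$, can every $u_0\in L^2$ be steered to zero in every time $T>0$?

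\medskip
The proof uses compactness and gives no explicit bound on the control.

\medskip
\noindent\textbf{Problem 2.} How does the least norm of a control in Theorem \ref{thmA} grow as $T\to0$, or as the data become large?

\end{document}
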